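\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{On the Complexity of BFGS for Smooth Convex Optimization:\\ A Proof without a Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Ding, Jin, Yang and Zhou on BFGS with an Armijo--Wolfe line search for smooth convex functions. The theorem bounds the best gradient norm after $k$ steps by $\mathcal{O}(k^{-1/2})$ and, under a condition on the initial sublevel set, the function gap by $\mathcal{O}(k^{-1})$. We recover its constants for every positive definite initial matrix. The main observation is that, in dimension $d$, the summed trace recursion bounds a sum of $d+k$ positive numbers whose product does not involve any updated Hessian approximation. The arithmetic--geometric mean inequality for these numbers replaces the analysis of the trace-log-determinant potential, and it also gives a sharper dependence on the initial matrix.
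\par\medskip\noindent\textbf{Keywords:} BFGS; Quasi-Newton methods; Iteration complexity; Arithmetic--geometric mean inequality.
\par\smallskip\noindent\textbf{Mathematics Subject Classification (2020):} 90C25, 90C53.
\end{abstract}

\section{Introduction}

The BFGS method minimizes a function using a Hessian approximation $B_k$ built from gradient differences. Powell~\cite{powell} proved its global convergence on smooth convex functions by playing the trace of $B_k$ against its determinant, with the help of the arithmetic--geometric mean inequality (AM--GM); see also~\cite{bny}. Byrd and Nocedal~\cite{bn} merged the two quantities into the potential $\tr B-\log\det B$, which underlies the explicit global rates for strongly convex functions in~\cite{jjm,rodomanov}. Recently, Ding, Jin, Yang and Zhou~\cite[Theorem~3.1]{djyz} used this potential to obtain rates without strong convexity. Their bounds are independent of the dimension when $B_0=LI$, where $L$ is the Lipschitz constant of the gradient.

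This note proves their theorem in full without a potential function. The only auxiliary sequence is the normalized decrease $\tau_i:=(f(x_i)-f(x_{i+1}))/\|\nabla f(x_i)\|^2$. With $\gamma$ a constant of the line search, every step satisfies
\[
 \tr B_{i+1}+\frac{\gamma}{\tau_i}\,\frac{\det B_i}{\det B_{i+1}}\le \tr B_i+L .
\]
After $k$ such inequalities are added, the left side consists of the $d$ eigenvalues of $B_k$ and $k$ further terms. In the product of these $d+k$ numbers, every determinant except $\det B_0$ cancels. AM--GM therefore bounds the mean of the $\tau_i$ from below, and both rates follow by telescoping.

The argument is closest to Powell's. He applies AM--GM to the eigenvalues and to the trace decrements separately, which costs a factor depending on the dimension. We apply it to the two groups \emph{together}, which removes that factor (Remark~\ref{rem:powell}). The trace and determinant formulas are classical. Multiplying the two line-search conditions and telescoping the reciprocal gap are standard steps, also used in~\cite{djyz}.

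\section{Algorithm setup and key lemmas}

Throughout, $f:\R^d\to\R$ is convex and differentiable, its gradient is $L$-Lipschitz with $L>0$, and $f^\star:=\inf f$ is finite. We use two textbook inequalities for such functions \cite[Theorem~2.1.5]{nesterov}: for all $x,z\in\R^d$,
\begin{align}
 \|\nabla f(z)-\nabla f(x)\|^2&\le L\,(\nabla f(z)-\nabla f(x))^\top(z-x), \label{eq:coco}\\
 f(z)&\le f(x)+\nabla f(x)^\top(z-x)+\tfrac L2\|z-x\|^2. \label{eq:upper}
\end{align}
Algorithm~\ref{algo} states the method, with $g_i:=\nabla f(x_i)$. Our results hold for any choice of step sizes that it allows.

\begin{algorithm}[h]
\caption{BFGS with Armijo--Wolfe steps}\label{algo}
\begin{algorithmic}[1]
\Require $x_0\in\R^d$, a symmetric matrix $B_0\succ0$, and constants $0<c_1<c_2<1$
\For{$i=0,1,2,\ldots$}
\State Stop if $g_i=0$
\State Set $s_i=-\alpha_iB_i^{-1}g_i$ and $x_{i+1}=x_i+s_i$, where $\alpha_i>0$ is chosen so that
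\begin{align}
 f(x_{i+1})&\le f(x_i)+c_1g_i^\top s_i, \tag{A}\label{eq:A}\\
 g_{i+1}^\top s_i&\ge c_2\,g_i^\top s_i \tag{W}\label{eq:W}
\end{align}
\State Set $y_i=g_{i+1}-g_i$ and
\begin{equation}\label{eq:update}
 B_{i+1}=B_i-\frac{B_is_is_i^\top B_i}{s_i^\top B_is_i}+\frac{y_iy_i^\top}{y_i^\top s_i}
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{djyz}, the bounds are expressed through
\[
 \Delta_i:=f(x_i)-f^\star,\qquad \gamma:=c_1(1-c_2),\qquad
 \Psi_0:=\tr(B_0/L)-d-\log\det(B_0/L).
\]
In this notation the normalized decrease is
\begin{equation}\label{eq:tau}
 \tau_i=\frac{\Delta_i-\Delta_{i+1}}{\|g_i\|^2}.
\end{equation}

\begin{lemma}[One-step inequality]\label{lem:step}
If $B_i\succ0$ and $g_i\ne0$, then $\tau_i>0$, $B_{i+1}\succ0$, and
\begin{equation}\label{eq:step}
 \tr B_{i+1}+\frac{\gamma}{\tau_i}\,\frac{\det B_i}{\det B_{i+1}}\le \tr B_i+L .
\end{equation}
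\end{lemma}

\begin{proof}
Drop the index $i$ and write $B_+$ for $B_{i+1}$. Since $-g^\top s=\alpha g^\top B^{-1}g>0$, conditions \eqref{eq:A} and \eqref{eq:W} read
\begin{equation}\label{eq:ls}
 \tau\|g\|^2\ge c_1(-g^\top s)>0,\qquad y^\top s\ge(1-c_2)(-g^\top s)>0 .
\end{equation}
The update \eqref{eq:update} gives $B_+s=y$, so it can be rewritten as
\[
 B_+-\frac{B_+ss^\top B_+}{s^\top B_+s}=B-\frac{Bss^\top B}{s^\top Bs}.
\]
In an orthonormal basis starting with $s/\|s\|$, this says that one step of Gaussian elimination leaves the same Schur complement in $B_+$ as in $B$. The respective pivots, $y^\top s/\|s\|^2$ and $s^\top Bs/\|s\|^2$, are positive. Hence $B_+\succ0$, and the determinants are in the ratio of the pivots. Now use, in order, this ratio, the product of the two inequalities in \eqref{eq:ls}, the relation $Bs=-\alpha g$, and the trace of \eqref{eq:update}:
\[
 \frac{\gamma}{\tau}\,\frac{\det B}{\det B_+}
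 =\frac{\gamma\,s^\top Bs}{\tau\,y^\top s}
 \le\frac{\|g\|^2\,s^\top Bs}{(g^\top s)^2}
 =\frac{\|Bs\|^2}{s^\top Bs}
 =\tr B-\tr B_++\frac{\|y\|^2}{y^\top s}.
\]
The last fraction is at most $L$ by \eqref{eq:coco}.
\end{proof}

By induction, Lemma~\ref{lem:step} applies to every step that the algorithm takes.

\begin{lemma}[Mean normalized decrease]\label{lem:mean}
If $k\ge1$ and $g_0,\ldots,g_{k-1}$ are nonzero, then
\begin{equation}\label{eq:mean}
 \frac1k\sum_{i<k}\tau_i\ \ge\ \Big(\prod_{i<k}\tau_i\Big)^{1/k}\ \ge\ \frac{\gamma}{L}\,e^{-\Psi_0/k}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality is AM--GM. For the second, add \eqref{eq:step} over $0\le i<k$:
\begin{equation}\label{eq:sum}
 \tr B_k+\sum_{i<k}\frac{\gamma}{\tau_i}\,\frac{\det B_i}{\det B_{i+1}}\le\tr B_0+kL .
\end{equation}
Write $\tr B_k$ as the sum of the eigenvalues of $B_k$. The left side is then a sum of $d+k$ positive numbers with product $\det B_0\prod_{i<k}(\gamma/\tau_i)$. By AM--GM,
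\begin{equation}\label{eq:amgm}
 \det B_0\prod_{i<k}\frac{\gamma}{\tau_i}
 \le\Big(\frac{\tr B_0+kL}{d+k}\Big)^{d+k}
 \le L^{d+k}e^{\tr(B_0/L)-d},
\end{equation}
where the last step is $t\le e^{t-1}$ at $t=(\tr(B_0/L)+k)/(d+k)$. The right side equals $L^ke^{\Psi_0}\det B_0$, which proves \eqref{eq:mean}.
\end{proof}

\begin{remark}\label{rem:powell}
Let $S:=\tr B_0+kL$. Bounding each of the two groups of terms in \eqref{eq:sum} by $S$, in the manner of~\cite{powell}, gives $(S/d)^d(S/k)^k$ in place of $(S/(d+k))^{d+k}$. The rates then worsen by the factor $(1+d/k)(1+k/d)^{d/k}$, which is unbounded in $d$ even when $B_0=LI$.
\end{remark}

\section{Best-gradient and function-gap complexity}

We can now prove \cite[Theorem~3.1]{djyz}. Each of its two rates comes from an upper bound on $\sum_{i<k}\tau_i$.

\begin{theorem}\label{thm:main}
Let $f$ be convex, $L$-smooth and bounded below, and let $k\ge1$. Algorithm~\ref{algo} stops as soon as it reaches a minimizer. If none of $x_0,\ldots,x_k$ is a minimizer, then
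\begin{equation}\label{eq:grad}
 \min_{0\le i<k}\|g_i\|^2\le\frac{L\Delta_0}{\gamma k}\,e^{\Psi_0/k}.
\end{equation}
Suppose also that the set $X^\star$ of minimizers is nonempty and that
\[
 W_0:=\sup\Big\{\frac{f(x)-f^\star}{\|\nabla f(x)\|}:\ x\notin X^\star,\ f(x)\le f(x_0)\Big\}<\infty .
\]
Then
\begin{equation}\label{eq:gap}
 \Delta_k\le\Big[\frac1{\Delta_0}+\frac{\gamma k}{LW_0^2}\,e^{-\Psi_0/k}\Big]^{-1}.
\end{equation}
If furthermore $B_0=LI$, then, with $R_0:=\sup\{\dist(x,X^\star):f(x)\le f(x_0)\}$,
\begin{equation}\label{eq:LI}
 \frac{\|g_k\|^2}{2L}\le\Delta_k\le\frac{LW_0^2}{\gamma k}\le\frac{LR_0^2}{\gamma k}.
\end{equation}
\end{theorem}

\begin{proof}
By convexity, the gradient vanishes exactly at the minimizers. This gives the claim about stopping. In the remaining case Lemma~\ref{lem:mean} applies, and $\Delta_0>\cdots>\Delta_k>0$. By \eqref{eq:tau},
\[
 \sum_{i<k}\tau_i\le\frac{\Delta_0}{\min_{i<k}\|g_i\|^2},
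\]
and comparison with \eqref{eq:mean} gives \eqref{eq:grad}. Likewise, $W_0^2\|g_i\|^2\ge\Delta_i^2\ge\Delta_i\Delta_{i+1}$ implies
\[
 \sum_{i<k}\tau_i\le W_0^2\sum_{i<k}\frac{\Delta_i-\Delta_{i+1}}{\Delta_i\Delta_{i+1}}
 =W_0^2\Big(\frac1{\Delta_k}-\frac1{\Delta_0}\Big),
\]
and comparison with \eqref{eq:mean} gives \eqref{eq:gap}.

In \eqref{eq:LI}, the first inequality follows from \eqref{eq:upper} with $x=x_k$ and $z=x_k-g_k/L$, since $f(z)\ge f^\star$. The second follows from \eqref{eq:gap}, since $\Psi_0=0$. The third holds because $f(x)-f^\star\le\|\nabla f(x)\|\,\|x-x^\star\|$ for all $x^\star\in X^\star$ by convexity, so that $W_0\le R_0$.
\end{proof}

\begin{remark}[A sharper constant]\label{rem:sharper}
The last step of \eqref{eq:amgm} serves only to match the form of the bounds in~\cite{djyz}. Omitting it proves \eqref{eq:mean}, \eqref{eq:grad} and \eqref{eq:gap} with $Le^{\Psi_0/k}$ replaced by
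\[
 (\det B_0)^{-1/k}\Big(\frac{\tr B_0+kL}{d+k}\Big)^{1+d/k}.
\]
This constant is strictly smaller unless $\tr B_0=dL$, in which case the two agree.
\end{remark}

\section{Linear convergence under the PL condition}

Lemma~\ref{lem:mean} also yields the linear rate of \cite[Theorem~5.2]{djyz} under the Polyak--\L{}ojasiewicz (PL) condition, by the averaging argument used there.

\begin{corollary}
Suppose in addition that $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$ for some $\mu>0$ and all $x\in\R^d$. If Algorithm~\ref{algo} takes at least $k\ge1$ steps, then
\[
 \Delta_k\le\Big(1-\frac{2\gamma\mu}{L}\,e^{-\Psi_0/k}\Big)^k\Delta_0 .
\]
\end{corollary}

\begin{proof}
We have $0\le\Delta_{i+1}/\Delta_i=1-\tau_i\|g_i\|^2/\Delta_i\le1-2\mu\tau_i$ for $i<k$. AM--GM for these $k$ ratios gives $(\Delta_k/\Delta_0)^{1/k}\le1-\frac{2\mu}{k}\sum_{i<k}\tau_i$, and \eqref{eq:mean} completes the proof.
\end{proof}

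\section{Conclusion}

The rates of~\cite{djyz} follow from summing the single inequality \eqref{eq:step} and applying AM--GM to all the resulting terms at once. The trace and the determinant remain in the proof, as they do in the constant $\Psi_0$ of the statement. The potential is no longer needed, and neither are its nonnegativity, its recursion, the logarithmic estimate at each step, or the angle--curvature ratios that link it to the decrease in $f$. Positive definiteness and the determinant formula, both quoted from the literature in~\cite{djyz}, come from one elimination step.

\end{document}
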